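\documentclass{amsart}
\usepackage{amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gap}{gap}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lag}{\mathscr{L}}
\newcommand{\Dp}{\mathcal{D}^{+}}
\newcommand{\Dm}{\mathcal{D}^{-}}
\newcommand{\wn}[1]{\|#1\|_{\lambda}}

\begin{document}

\title[PDFB splitting without strong convexity]{Convergence of the Primal-dual
Forward-backward Splitting Method without Strong Convexity}
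\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The primal-dual forward-backward (PDFB) splitting method of Deng and Wei computes
minimizing movements with nonlinear mobility. Its convergence theorem requires a
strongly convex dual function, whereas in that application the dual function is
an indicator. We remove this hypothesis. In every finite dimension, and under
explicit step size conditions that do not involve the dimension, the unmodified
iterates converge to a saddle point, the ergodic gap is $O(1/N)$, and the residual
of the last iterate is $o(N^{-1/2})$. As the nonlinearity vanishes, the admissible
step sizes fill the interior of the classical range of the PD3O method. Finite
dimension is essential: for any step sizes there is a problem in $\ell^2$ whose
iterates tend to infinity. For pointwise concave mobilities we also prove
estimates whose constants do not depend on the dimension.
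\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
This paper concerns the optimization problem that arises at each time step when a
Wasserstein-like gradient flow
\begin{equation*}
 \partial_t\rho=\nabla\cdot\Big(M(\rho)\nabla\frac{\delta\mathcal E(\rho)}{\delta\rho}\Big),
\end{equation*}
with mobility $M$ and free energy $\mathcal E$, is discretized by minimizing
movements \cite{JKO,DNS}. Dualizing the action as in \cite{BB}, Deng and Wei
\cite{DW} bring one such step to the form
\begin{equation}\label{saddle}
 \min_u\max_v\ \Lag(u,v):=\Phi(u,v)-F(v)+G(u).
\end{equation}
Here $F$ and $G$ are convex, and $\Phi$ is smooth and affine in $v$, with
$\nabla_v\Phi$ nonlinear in $u$. They solve \eqref{saddle} by a primal-dual
forward-backward (PDFB) splitting method. Their main result
\cite[Theorem~4.4]{DW} is an $O(1/N)$ bound for the ergodic primal-dual gap when
$\Phi$ is convex in $u$ and $F$ is $\beta$-strongly convex. The primal step size
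it allows tends to zero with $\beta$. They point out that $\beta=0$ for gradient
flows, and that their experiments suggest the hypothesis may be unnecessary.

For bilinear coupling, PDFB is the PD3O method of Yan \cite{Yan}, which extends
Davis--Yin splitting \cite{DY} and needs no strong convexity. An advantage of
PD3O is that the smooth term and the coupling restrict the step sizes separately.
Dai and Yan \cite{DaiYan} recently proved the $O(1/N)$ gap on the whole of its
classical step size range. For nonlinear coupling, several other algorithms
converge without strong convexity. They extrapolate $\nabla_v\Phi$ \cite{HA}, add
acceleration steps \cite{ZLT}, or use convex combinations of past iterates
\cite{CYZ,LLC,CDY}. These analyses do not apply to PDFB. Neither does the theory
of variable metric methods \cite{CV,LMN}, which assumes a summability condition on
the changes of the metric. The linearized dual step of PDFB resembles that of
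Valkonen's method \cite{Val14}, which is analyzed there locally under metric
regularity. To our knowledge, \cite[Theorem~4.4]{DW} is the only convergence
theorem for PDFB with nonlinear coupling.

We show that the need for strong convexity depends on the dimension.
\begin{enumerate}
\item In finite dimension it can be dropped (Theorem~\ref{main}). The iterates
themselves converge, the $O(1/N)$ gap is retained, and the last iterate has a rate.
\item In $\ell^2$ it cannot be dropped, however small the step sizes are
(Theorem~\ref{sharp}). Hence no argument that is valid in Hilbert spaces can prove
Theorem~\ref{main}.
\item The saddle point problems of gradient flows have a symmetry that excludes
this obstruction and gives dimension-free constants (Theorem~\ref{sym} and
Corollary~\ref{jko}).
\end{enumerate}

\section{Core formulation}\label{sec:core}
We first recall the method and explain where strong convexity was used. We then
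describe what replaces it.

\subsection{Previous approach}
Let $H(u)=\nabla_v\Phi(u,v)$, let $\K(u)$ be the Jacobian of $H$, and write
$\K_k=\K(u_k)$. Given step sizes $\tau,\sigma>0$, the PDFB iterates
$X_k=(u_k,v_k)$ satisfy, for $k\ge1$,
\begin{equation}\label{pdfb}
\begin{aligned}
 u_k&=\prox_{\tau G}\big(u_{k-1}-\tau\nabla_u\Phi(u_{k-1},v_{k-1})\big),\\
 b_k&=\nabla_u\Phi(u_k,v_{k-1})-\nabla_u\Phi(u_{k-1},v_{k-1}),\\
 v_k&=\prox_{\sigma F}\big(v_{k-1}+\sigma H(u_k)+\sigma\K_k(u_k-u_{k-1}-\tau b_k)\big).
\end{aligned}
\end{equation}
This is \cite[Algorithm~1]{DW} with $u_k=u^{(k)}$ and $v_k=v^{(k+1)}$. We allow
any $X_0$ in $\mathfrak X:=\dom G\times\dom F$. Any other initialization enters
$\mathfrak X$ after one iteration.

Following Yan, Deng and Wei measure the dual error in the metric
$I-\tau\sigma\K_k\K_k^T$. This metric changes with $k$, and each change can add
a multiple of $|v_k-v^*|^2$ to the energy. Strong convexity of $F$ absorbs that
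term.

\subsection{New approach}
We treat the gradient correction $b_k$ as an error. A standard energy estimate
gives convergence once $\sum_k|b_k|<\infty$, so the task is to prove this
summability. There are two steps.

First, we compare the iterates at all pairs of times $j<k$, with weights
$(3/5)^{k-j}$. This gives, with a dimension-free constant,
\[
 \sum_{k>m}\tau|b_k|^2\le C\|X_m-X_{m-1}\|^2
\]
in the norm defined in Section~\ref{sec:pdfb}. The natural decay of the step
lengths is $m^{-1/2}$, which just fails to make $|b_k|$ summable.

Second, we show that the step length can be of this critical size on only a few
dyadic time scales. Each such scale contains a nearly straight piece of the
trajectory, and the residual on that piece is nearly orthogonal to the pieces at
much later scales. In dimension $n$, there cannot be $n+1$ well separated scales
of this kind.

Several ingredients have precedents. The energy estimate uses the Bregman distance
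generated by $\frac12\|\cdot\|^2-\Phi$, as in Valkonen \cite{Val19}. Monotonicity
between consecutive iterates is the basis of the last-iterate results
\cite{COZ,GTG}, and summing it over all time lags is the idea of Zames--Falb
multipliers \cite{ZF}. The role of the dimension is analogous to its role in the
rectifiability of self-contracted curves \cite{DDDL}. The proofs below use none of
these results.

Section~\ref{sec:pdfb} states the general theorems, Section~\ref{sec:app} treats
gradient flows, and Section~\ref{sec:ex} describes the divergent example. The
main proofs are in the appendices.

\section{PDFB splitting method without strong convexity}\label{sec:pdfb}
\subsection{Setting}
The variables lie in Euclidean spaces with norm $|\cdot|$, except in the
counterexample, and $n=\dim u+\dim v$. Put
\[
 \|(u,v)\|^2=\frac{|u|^2}{\tau}+\frac{|v|^2}{\sigma},\qquad
 \mathcal A(u,v)=\big(\partial G(u)+\nabla_u\Phi(u,v)\big)\times\big(\partial F(v)-H(u)\big).
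\]
A saddle point is a zero of $\mathcal A$. The residual of $X$ is
\[
 \res(X)=\inf\big\{(\tau|\xi|^2+\sigma|\pi|^2)^{1/2}:(\xi,\pi)\in\mathcal A(X)\big\}.
\]
For differentiable $f$, let $D_f(x',x)=f(x')-f(x)-\ip{\nabla f(x)}{x'-x}$.

\begin{assumption}[Convexity]\label{a1}
$F$ and $G$ are proper, lower semicontinuous and convex, and there is a saddle
point $X^*=(u^*,v^*)$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
$\Phi(u,v)=E(u)+\Psi(u,v)$, where $E$, $\Psi$ and $H$ are continuously
differentiable and $\Psi$ is affine in $v$. There are $C_E,C_\Psi\ge0$ such that,
for each $v\in\dom F$, the functions $E$ and $\Psi(\cdot,v)$ are convex on
$\dom G$ and, for $u,u'\in\dom G$,
\begin{equation}\label{coco}
\begin{aligned}
 |\nabla E(u')-\nabla E(u)|^2&\le2C_E\,D_E(u',u),\\
 |\nabla_u\Psi(u',v)-\nabla_u\Psi(u,v)|^2&\le2C_\Psi\,D_{\Psi(\cdot,v)}(u',u).
\end{aligned}
\end{equation}
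\end{assumption}

\begin{assumption}[Boundedness]\label{a3}
The operator norm of $\K(u)$ is at most $C_K$ for all $u\in\dom G$.
\end{assumption}

\begin{remark}
The inequalities \eqref{coco} hold for convex functions on the whole space whose
gradients have Lipschitz constants $C_E$ and $C_\Psi$. Conversely, adding each one
to its counterpart with $u$ and $u'$ exchanged shows that the gradients are
cocoercive, hence Lipschitz, on $\dom G$ with these constants. For $E=0$ and
$C_\Psi=C_\Phi$, Assumptions~\ref{a2} and~\ref{a3} are the properties of $\Phi$
used in the proof of \cite[Theorem~4.4]{DW}. Separating $E$ is optional and only
enlarges the step size range.
\end{remark}

\subsection{Convergence analysis}
Write $(\bar u_N,\bar v_N)=N^{-1}\sum_{k=1}^NX_k$ and $d_k=\|X_k-X^*\|$.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that for some
$\theta\in(0,1)$
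\begin{equation}\label{steps}
 \tau\sigma C_K^2\le1-\theta,\qquad \tau C_E\le2(1-\theta),\qquad
 \tau C_\Psi\le\frac{\theta}{100}.
\end{equation}
Then, for every $X_0\in\mathfrak X$, the iterates \eqref{pdfb} converge to a
saddle point. Moreover, with a constant $C$ depending only on $\theta$ and $n$:
\begin{enumerate}
\item[(i)] $d_k\le Cd_0$ for all $k$;
\item[(ii)] for all $X=(u,v)\in\mathfrak X$ and $N\ge1$,
\[
 \Lag(\bar u_N,v)-\Lag(u,\bar v_N)\le\frac{C\,(\|X_0-X\|^2+d_0^2)}{N};
\]
\item[(iii)] $\res(X_k)=o(k^{-1/2})$, and
\[
 \sup_{k\ge1}\sqrt k\,\res(X_k)+\sum_{k\ge1}\frac{\res(X_k)}{\sqrt k}\le Cd_0 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The dimension enters the constant $C$ but
not the conditions \eqref{steps}. The next theorem, proved in
Appendix~\ref{app:ex}, shows that it has to enter.

\begin{theorem}\label{sharp}
Let $\tau,\sigma,C_K,C_\Psi>0$ be arbitrary, and let $E=0$.
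\begin{enumerate}
\item[(i)] There are a problem on $\ell^2\times\ell^2$ satisfying
Assumptions~\ref{a1}--\ref{a3} and a point $X_0\in\mathfrak X$ such that
$|v_N|\to\infty$ and $|\bar v_N|\to\infty$.
\item[(ii)] There is $c>0$ such that, for every even $n\ge4$, some problem of
dimension $n$ satisfying Assumptions~\ref{a1}--\ref{a3} has a trajectory with
$\sup_kd_k\ge c\sqrt n\,d_0>0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison of step sizes]
For bilinear coupling one can take $C_\Psi=0$. Then \eqref{steps} covers all step
sizes with $\tau C_E<2$ and $\tau\sigma C_K^2<1$, which is the interior of the
PD3O range in \cite{Yan,DaiYan}. Theorem~\ref{main} shows that each such pair
tolerates an explicit amount of nonlinearity. For the method of Hamedani and Aybat
\cite{HA}, the constant step condition on this problem class is
$\tau C_\Phi+\tau\sigma C_K^2\le1$, where $C_\Phi$ is the Lipschitz constant of
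$\nabla_u\Phi(\cdot,v)$. Condition \eqref{steps} is more restrictive in $C_\Psi$.
It is less restrictive in $C_E$ and $C_K$: the sum $\tau C_E+\tau\sigma C_K^2$
may approach $3$.
\end{remark}

For large $\beta$, some step sizes of \cite[Theorem~4.4]{DW} lie outside
\eqref{steps}. All those admitted by its proof satisfy $\tau\sigma C_K^2\le1$,
$\tau C_\Phi<1$ and $\tau C_K^2<\beta$. The following refinement of that proof,
given in Appendix~\ref{app:sym}, shows that the iterates converge there too.

\begin{proposition}\label{strong}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $F$ be $\beta$-strongly convex. If
$\tau\sigma C_K^2\le1$, $\tau(C_E/2+C_\Psi)<1$ and $\tau C_K^2<2\beta$, then $X_k$
converges to a saddle point.
\end{proposition}

\section{Application to Wasserstein-like gradient flows}\label{sec:app}
\subsection{A dimension-free estimate}
For a discretized equation, $n$ is proportional to the number of cells, so one
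wants constants that do not depend on $n$. A symmetry condition on $\K$ provides
them. Put $q_k=u_k-\tau\nabla_u\Phi(X_k)$, define $q^*$ likewise from $X^*$, and
let
\[
 V_k=\frac{|q_k-q^*|^2}{\tau}+\frac{|v_k-v^*|^2}{\sigma}-\tau|\K(u^*)^T(v_k-v^*)|^2 .
\]

\begin{theorem}\label{sym}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\K(u)\K(u')^T$ be symmetric for
all $u,u'\in\dom G$. Suppose that
\begin{equation}\label{steps2}
 \kappa:=\tau\sigma C_K^2<1,\qquad \tau C_E<2,\qquad
 \tau C_\Psi\Big(\frac{2}{2-\tau C_E}+\frac{8\kappa}{1-\kappa}\Big)<1 .
\end{equation}
Then $V_k$ is nonincreasing, $X_k$ converges to a saddle point, and
\[
 \Lag(\bar u_N,v^*)-\Lag(u^*,\bar v_N)+\min_{1\le k\le N}\res(X_k)^2\le\frac{CV_0}{N},
\]
where $C$ depends only on $\kappa$, $\tau C_E$ and $\tau C_\Psi$.
\end{theorem}

The proof is in Appendix~\ref{app:sym}.

\subsection{The discrete minimizing movement}
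In the staggered grid scheme of \cite{DW}, $u=(\rho,\mathbf m)$,
$v=(\phi,\psi)$, and
\[
 E(u)=\Delta t\,\widehat{\mathcal E}_h(\rho),\qquad
 \Psi(u,v)=\sum_i\Big(M\big(\tfrac12(\rho_i^{-}+\rho_i)\big)\phi_i
 +(\mathcal I\mathbf m)_i\cdot\psi_i\Big).
\]
Here $\widehat{\mathcal E}_h$ is the rescaled discrete energy, $\rho^-$ is the
previous density, with values in $[\beta_0,\beta_1]$, and $\mathcal I$ is an
averaging operator of norm at most $1$. The function $G$ is the indicator of the
discrete continuity equation and of the bounds $\beta_0\le\rho_i\le\beta_1$. The
function $F$ is the indicator of
$\{\phi_i+\frac12|\psi_i|^2\le0\text{ for all }i\}$. This set is unbounded, so a
nonlinear $M$ has no global constant $C_\Psi$ in general. A local one is enough.

\begin{corollary}\label{jko}
Let $M\in C^2$ be concave on $[\beta_0,\beta_1]$, with $M'$ and $M''$ bounded
there. Let $\widehat{\mathcal E}_h$ be convex with $L_h$-Lipschitz gradient on the
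whole space, and suppose that a saddle point exists. Let \eqref{steps2} hold with
\[
 C_K=\max\{1,\tfrac12\|M'\|_\infty\},\qquad C_E=\Delta t\,L_h,\qquad
 C_\Psi=\tfrac14\Lambda\|M''\|_\infty,
\]
where $\Lambda>|\phi^*|_\infty+(\sigma V_0/(1-\kappa))^{1/2}$. Then the
conclusions of Theorem~\ref{sym} hold.
\end{corollary}

\begin{proof}
The matrix $\K(u)$ is block diagonal. One block is diagonal, with entries
$\frac12M'(\frac12(\rho_i^-+\rho_i))$, and the other is $\mathcal I$. Hence
$\K(u)\K(u')^T$ is symmetric and Assumption~\ref{a3} holds.

Add to $F$ the indicator of $\{\phi_i\ge-\Lambda\text{ for all }i\}$, and extend
$M$ by its tangent lines outside $[\beta_0,\beta_1]$. Since
$-\Lambda\le\phi_i\le0$, Assumption~\ref{a2} now holds. Because
$(1-\kappa)|v_k-v^*|^2\le\sigma V_k$, the point $X_0$ is still feasible, and $X^*$
is still a saddle point. Theorem~\ref{sym} gives $V_k\le V_0$. The added
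constraints are therefore inactive at every iterate and at the limit. By
convexity, they change neither the proximal steps nor $\mathcal A$ at these
points.
\end{proof}

\begin{remark}
No regularization of $F$ is needed, and the mobility may vanish at the solution.
Admissible step sizes exist for every $X_0\in\mathfrak X$, because $\sigma V_0$
stays bounded when $\sigma\le\tau\to0$. The grid affects the estimate only through
$L_h$, $\Lambda$ and $V_0$. Nonconcave mobilities such as $M(\rho)=\rho^3$ are not
covered, since $\Psi$ is then not convex in $u$.
\end{remark}

\section{A divergent example}\label{sec:ex}
Rescaling $u$ and $v$ by $\sqrt\tau$ and $\sqrt\sigma$ reduces any problem to the
case $\tau=\sigma=1$. The constants $C_K,C_E,C_\Psi$ become
$\sqrt{\tau\sigma}\,C_K,\tau C_E,\tau C_\Psi$, and $\|\cdot\|$ becomes the
Euclidean norm. We use this normalization in the example and in all appendices.

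\begin{example}\label{example}
Let either $\alpha_j=1/j$ for all $j\ge1$, or $\alpha_j=1$ for $1\le j\le m$. Fix
$\varepsilon\in(0,1/64]$ with $2\varepsilon\le C_K$ and
$65\varepsilon^2\le C_\Psi$. Let $\omega_1>0$ be sufficiently small, depending
only on $\varepsilon$, and put $\omega_{j+1}=\omega_j^3$. For $u=((x_j),w)$ and
$v=((y_j),z)$, with $w,z\in\mathbb R$, define
\[
 \Psi(u,v)=\sum_j\Big(\omega_jx_jy_j+\frac{\omega_j^2}{2}x_j^2\Big)
 +\varepsilon w\Big(z+\sum_j\frac{\omega_j}{\alpha_j}x_jy_j\Big)+32\varepsilon^2w^2 .
\]
Let $G$ be the indicator of $\{w=0,\ |x_j|\le4\alpha_j\text{ for all }j\}$, and
let $F$ be the indicator of $\{\sum_j(y_j/\alpha_j)^2\le64\}$. Then $X^*=0$ is a
saddle point. Start from $x_j=\alpha_j$, $y=0$ and $w=z=0$. We prove in
Appendix~\ref{app:ex} that
\begin{equation}\label{drift}
 \lim_{k\to\infty}z_k\ge\frac{\varepsilon^2}{6}\sum_j\alpha_j .
\end{equation}
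\end{example}

The pair $(x_j,y_j)$ is a damped oscillator whose dual component is active between
the times $\omega_j^{-1}$ and $\omega_j^{-2}$. These intervals are disjoint. The
Lagrangian does not depend on $z$ on $\mathfrak X$, but the correction $b_k$ moves
$z$. Each oscillator displaces $z$ by an amount of order $\alpha_j$, while it
contributes only $\alpha_j^2$ to $d_0^2$.

\section{Conclusion}
The PDFB method converges without strong convexity in every finite dimension, and
it can diverge in $\ell^2$. For minimizing movements with concave mobility and
smooth convex energy, it converges with dimension-free constants. We have not
optimized the factor $1/100$ in \eqref{steps}. We also leave open the endpoint
$\tau\sigma C_K^2=1$ for merely convex $F$, and the true growth in $n$ of the
constant in Theorem~\ref{main}.

\appendix
\section{Proof of the convergence theorem}\label{app:main}
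Recall that $\tau=\sigma=1$. For $k\ge1$ put
\begin{gather*}
 Z_k=X_k-X_{k-1}=(\Delta_k,\delta_k),\qquad R_k=\|Z_k\|,\qquad s_k=q_k-q_{k-1},\\
 w_k=\K_k^T\delta_k,\qquad e_k=\Delta_k-b_k=s_k+w_k .
\end{gather*}
The two proximal steps in \eqref{pdfb} mean that
\begin{equation}\label{incl}
 -s_k-\nabla_u\Phi(X_k)\in\partial G(u_k),\qquad
 H(u_k)+\K_ke_k-\delta_k\in\partial F(v_k).
\end{equation}
Thus $W_k:=(-s_k,\ \K_ke_k-\delta_k)\in\mathcal A(X_k)$. Write
$D_v=D_{\Phi(\cdot,v)}$. For $X=(u,v)\in\mathfrak X$, the subgradient inequalities
for $F$ and $G$ give
\begin{equation}\label{gap}
 \gap_k(X):=\Lag(u_k,v)-\Lag(u,v_k)\le\ip{W_k}{X_k-X}-D_{v_k}(u,u_k).
\end{equation}
The same inequality holds with any point of the graph of $\mathcal A$ in place of
$(X_k,W_k)$. Hence $\mathcal A$ is monotone, and
\begin{equation}\label{gaplow}
 \gap_k(X^*)\ge D_{v^*}(u_k,u^*)\ge0 .
\end{equation}

For the rest of this appendix assume \eqref{steps}, and write $\gamma=C_\Psi$. The
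letters $C,c$ denote positive constants that depend only on $\theta$. From
Section~\ref{sec:count} on, they may also depend on $n$. We have
$1-C_K\ge\theta/2$ and $|b_k|\le2|\Delta_k|$, so that
\begin{equation}\label{Wk}
 \|W_k\|\le CR_k,\qquad -\ip{W_k}{Z_k}\ge\tfrac\theta2R_k^2-2|b_k|R_k .
\end{equation}
Proximal maps are nonexpansive, so $|\Delta_{k+1}|\le|s_k|$ and
$|\delta_{k+1}|\le|\delta_k|+|\Delta_{k+1}|+|e_{k+1}|+|e_k|$. Therefore
\begin{equation}\label{onestep}
 R_{k+1}\le CR_k\qquad(k\ge1).
\end{equation}

\subsection{Energy estimate}
Let $J(X)=\frac12\|X\|^2-\Phi(X)$. Its gradient is $C$-Lipschitz on
$\mathfrak X$. Since $\Phi$ is affine in $v$,
\begin{equation}\label{DJ}
\begin{gathered}
 D_J(X,X_k)=P_k(X)-D_{v_k}(u,u_k),\\
 P_k(X):=\tfrac12\|X_k-X\|^2-\ip{H(u_k)-H(u)}{v_k-v}.
\end{gathered}
\end{equation}
For $X\in\mathfrak X$ we have
$\frac\theta4\|X_k-X\|^2\le P_k(X)\le\|X_k-X\|^2$. We also use the three-point
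identity
\begin{equation}\label{three}
 D_J(X,X_j)-D_J(X,X_k)=\ip{\nabla J(X_j)-\nabla J(X_k)}{X_k-X}+D_J(X_k,X_j).
\end{equation}

\begin{lemma}\label{energy}
For $X\in\mathfrak X$ and $k\ge1$, put $\epsilon_k(X)=|b_k|(R_k+\|X_k-X\|)$. Then
\begin{align}
 \ip{W_k}{X_k-X}+\tfrac\theta4R_k^2&\le D_J(X,X_{k-1})-D_J(X,X_k)+\epsilon_k(X),\label{en1}\\
 \gap_k(X)+\tfrac\theta4R_k^2&\le P_{k-1}(X)-P_k(X)+\epsilon_k(X).\label{en2}
\end{align}
Moreover, for $0\le m\le N$,
\begin{equation}\label{en3}
 d_N^2+\sum_{k=m+1}^NR_k^2\le C\Big(d_m+\sum_{k=m+1}^N|b_k|\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $t_k=\K_k\Delta_k-H(u_k)+H(u_{k-1})$. Then
\begin{gather*}
 W_k=\nabla J(X_{k-1})-\nabla J(X_k)+(0,\ t_k-\K_kb_k),\\
 \ip{t_k}{v_{k-1}-v}=D_{v_{k-1}}(u_{k-1},u_k)-D_v(u_{k-1},u_k)\le D_{v_{k-1}}(u_{k-1},u_k).
\end{gather*}
Also $D_{v_{k-1}}(u_{k-1},u_k)+D_{v_{k-1}}(u_k,u_{k-1})=\ip{b_k}{\Delta_k}$. With
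\eqref{DJ}, this gives
\[
 \ip{t_k}{v_k-v}-D_J(X_k,X_{k-1})
 \le-\tfrac12R_k^2+\ip{\K_k\Delta_k}{\delta_k}+\ip{b_k}{\Delta_k}
 \le-\tfrac\theta4R_k^2+|b_k|R_k .
\]
Now \eqref{three} with $j=k-1$ proves \eqref{en1}. Inequality \eqref{en2} follows
from \eqref{en1}, \eqref{gap} and \eqref{DJ}.

Let $\bar d=\max_{m\le k\le N}d_k$. Sum \eqref{en2} with $X=X^*$, and use
\eqref{gaplow} and $R_k\le2\bar d$. For $m\le N'\le N$ we obtain
\[
 \frac\theta4\Big(d_{N'}^2+\sum_{k=m+1}^{N'}R_k^2\Big)\le d_m^2+3\bar d\sum_{k=m+1}^N|b_k| .
\]
Maximizing over $N'$ gives $\bar d\le C(d_m+\sum_{k=m+1}^N|b_k|)$, and \eqref{en3}
follows.
\end{proof}

\subsection{Comparison of iterates at two times}
For $j,k\ge0$, in either order, define
\[
 A_k=\nabla_u\Psi(X_k),\qquad a_{jk}=\nabla_u\Psi(u_k,v_j)-A_j,\qquad
 D_{jk}=D_{\Psi(\cdot,v_j)}(u_k,u_j),
\]
and let $g_k=a_{k-1,k}$. Then
\begin{equation}\label{basic}
\begin{gathered}
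 |a_{jk}|^2\le2\gamma D_{jk},\qquad A_k-A_{k-1}=w_k+g_k,\\
 b_k=g_k+\nabla E(u_k)-\nabla E(u_{k-1}).
\end{gathered}
\end{equation}
For a pair $j<k$ and any sequence $x$, write $[x]=x_k-x_j$. In particular
$[\nabla E]=\nabla E(u_k)-\nabla E(u_j)$ and $[H]=H(u_k)-H(u_j)$. Put
\[
 B_{jk}=\sum_{i=j+1}^kg_i,\qquad \Omega_{jk}=\sum_{i=j+1}^kw_i,\qquad
 Q_{jk}=\tfrac12\big(|[v]|^2+|[q]|^2-|\Omega_{jk}|^2\big).
\]

\begin{lemma}\label{twotime}
For $1\le j<k$,
\begin{equation}\label{Qlow}
 Q_{jk}\ge\tfrac\theta{20}|[v]|^2+\tfrac12|[q]|^2-\tfrac5{9\theta}|a_{jk}-B_{jk}|^2
\end{equation}
and
\begin{equation}\label{Qstep}
\begin{aligned}
 &Q_{jk}-Q_{j-1,k-1}+\tfrac\theta{20}|[\delta]|^2+\tfrac12|[s]+[\nabla E]|^2
   +\tfrac\theta2|[\nabla E]|^2\\
 &\qquad+(2D_{jk}-D_{j,k-1})+(2D_{kj}-D_{k,j-1})\\
 &\quad\le\tfrac5{9\theta}|a_{jk}-a_{j-1,k}+B_{j-1,k}|^2+|a_{jk}||b_k|+|a_{kj}||b_j| .
\end{aligned}
\end{equation}
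\end{lemma}

\begin{proof}
Since $\nabla_u\Psi(u,v)-\nabla_u\Psi(u,v')=\K(u)^T(v-v')$, we have
\begin{equation}\label{ids}
\begin{gathered}
 [A]=\Omega_{jk}+B_{jk}=\K_k^T[v]+a_{jk},\\
 [w]=\K_k^T[\delta]+a_{jk}-a_{j-1,k}+g_j .
\end{gathered}
\end{equation}
Young's inequality gives
$2C_K|x||z|\le\frac{9\theta}{10}|x|^2+\frac{10(1-\theta)}{9\theta}|z|^2$, and hence
\begin{equation}\label{young}
 \tfrac12|x|^2-\tfrac12|\K_k^Tx+z|^2\ge\tfrac\theta{20}|x|^2-\tfrac5{9\theta}|z|^2 .
\end{equation}
With $x=[v]$ and $z=a_{jk}-B_{jk}$, this is \eqref{Qlow}.

By \eqref{incl} and the monotonicity of $\partial G$ and $\partial F$,
\begin{equation}\label{mono}
 \ip{[s]+[\nabla E]+[A]}{[u]}\le0,\qquad \ip{[\delta]}{[v]}\le\ip{[H]+[\K e]}{[v]} .
\end{equation}
The definitions give
\begin{gather*}
 \ip{[H]}{[v]}=\ip{[A]}{[u]}-D_{jk}-D_{kj},\\
 \K_k^T[v]=[A]-a_{jk},\qquad \K_j^T[v]=[A]+a_{kj}.
\end{gather*}
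Thus, with $\Gamma_{jk}=D_{jk}+\ip{a_{jk}}{e_k}$,
\[
 \ip{[H]+[\K e]}{[v]}=\ip{[A]}{[u]+[e]}-\Gamma_{jk}-\Gamma_{kj}.
\]
Add the two inequalities \eqref{mono}. Substituting $[u]=[q]+[\nabla E]+[A]$ and
$[e]=[s]+[w]$, we find
\begin{equation}\label{sum}
\begin{aligned}
 &\ip{[\delta]}{[v]}+\ip{[s]}{[q]}-\ip{[w]}{\Omega_{jk}}-\ip{[w]}{B_{jk}}\\
 &\qquad+\ip{[s]}{[\nabla E]}+\ip{[\nabla E]}{[u]}+\Gamma_{jk}+\Gamma_{kj}\le0 .
\end{aligned}
\end{equation}
The vectors $[\delta],[s],[w]$ are the increments of $[v],[q],\Omega_{jk}$ from
the pair $(j-1,k-1)$ to the pair $(j,k)$. So the first three terms of \eqref{sum}
add up to
\[
 Q_{jk}-Q_{j-1,k-1}+\tfrac12\big(|[\delta]|^2+|[s]|^2-|[w]|^2\big).
\]
It remains to insert three estimates. First, by \eqref{ids} and \eqref{young},
\begin{align*}
 \tfrac12|[\delta]|^2-\tfrac12|[w]|^2-\ip{[w]}{B_{jk}}
 &\ge\tfrac12|[\delta]|^2-\tfrac12|[w]+B_{jk}|^2\\
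 &\ge\tfrac\theta{20}|[\delta]|^2-\tfrac5{9\theta}|a_{jk}-a_{j-1,k}+B_{j-1,k}|^2 .
\end{align*}
Second, cocoercivity and $C_E\le2(1-\theta)$ give
$\ip{[\nabla E]}{[u]}\ge\frac{1+\theta}2|[\nabla E]|^2$. Third, the convex
function $D_{\Psi(\cdot,v_j)}(\cdot,u_j)$ has gradient $a_{jk}$ at $u_k$. Hence
$\ip{a_{jk}}{\Delta_k}\ge D_{jk}-D_{j,k-1}$, and
\[
 \Gamma_{jk}\ge2D_{jk}-D_{j,k-1}-|a_{jk}||b_k| .
\]
The same holds with $j$ and $k$ exchanged. This proves \eqref{Qstep}.
\end{proof}

The term $-D_{k,j-1}$ in \eqref{Qstep} belongs to a pair whose lag is larger by
one. For this reason we sum over all lags, with weights that decay more slowly
than $2^{-(k-j)}$.

\begin{lemma}\label{steplength}
For every $m\ge1$,
\[
 \sup_{k\ge m}R_k^2+\sum_{k>m}\big(|b_k|^2+\|Z_k-Z_{k-1}\|^2\big)\le CR_m^2 .
\]
\end{lemma}

\begin{proof}
Let $\lambda=3/5$, so that
\[
 \sum_{p\ge1}\lambda^p=\tfrac32,\qquad\sum_{p\ge1}p\lambda^p=\tfrac{15}4,\qquad
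 \sum_{p\ge1}(p+1)^2\lambda^p=24 .
\]
Fix $N\ge m+2$. Write $\wn{x_{jk}}^2=\sum_{m<j<k\le N}\lambda^{k-j}|x_{jk}|^2$,
and set
\begin{gather*}
 (\Dp,\Dm,\mathcal G)=\sum_{m\le j<k\le N}\lambda^{k-j}\big(D_{jk},\,D_{kj},\,|[\nabla E]|^2\big),\\
 \mathcal R=\sum_{k=m+1}^N\lambda^{k-m}\|X_k-X_m\|^2 .
\end{gather*}
The pairs with $j=m$ contribute at most $C\mathcal R$ to $\Dp$, $\Dm$ and
$\mathcal G$. Likewise $\sum_{k=m+1}^N\lambda^{k-m}Q_{mk}\le C\mathcal R$.

We multiply \eqref{Qstep} by $\lambda^{k-j}$ and sum over $m<j<k\le N$. For each
lag $p\le N-m-1$, the $Q$ terms telescope to $\lambda^p(Q_{N-p,N}-Q_{m,m+p})$. The
$D$ terms add up to at least
\[
 (2-\lambda)\Dp+(2-\lambda^{-1})\Dm-C\mathcal R=\tfrac75\Dp+\tfrac13\Dm-C\mathcal R .
\]

Next we bound the error terms. By \eqref{basic},
\begin{equation}\label{gb}
 \sum_{k=m+1}^N|g_k|^2\le\tfrac{10}3\gamma\Dp,\qquad
 \mathcal B:=\sum_{k=m+1}^N|b_k|^2\le\tfrac{20}3\gamma\Dp+\tfrac{10}3\mathcal G .
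\end{equation}
We have $\wn{a_{jk}}^2\le2\gamma\Dp$ and
$\wn{a_{j-1,k}}^2\le\frac{10}3\gamma\Dp$. At lag $p$, the sum $B_{j-1,k}$ has
$p+1$ terms, and each $g_i$ occurs in at most $p+1$ such sums. Thus
$\wn{B_{j-1,k}}^2\le24\cdot\frac{10}3\gamma\Dp=80\gamma\Dp$, and
\[
 \wn{a_{jk}-a_{j-1,k}+B_{j-1,k}}^2
 \le\big(\sqrt2+\sqrt{10/3}+\sqrt{80}\big)^2\gamma\Dp\le150\gamma\Dp .
\]
In the same way, the error in \eqref{Qlow} at the final time satisfies
\[
 \sum_{p=1}^{N-m-1}\lambda^p|a_{N-p,N}-B_{N-p,N}|^2
 \le\big(\sqrt2+\sqrt{25/2}\big)^2\gamma\Dp\le25\gamma\Dp .
\]
By the Cauchy--Schwarz and Young inequalities, the last two terms of
\eqref{Qstep} contribute at most
\[
 \sqrt{3\gamma\Dp\mathcal B}+\sqrt{3\gamma\Dm\mathcal B}
 \le\frac\theta{10}\mathcal B+\frac{15\gamma}{\theta}(\Dp+\Dm).
\]
By \eqref{gb} and $\gamma\le\theta/100$, all errors together are at most
\[
 \Big(\frac{5\cdot175}{9}+15+\frac23\Big)\frac{\gamma}{\theta}\Dp
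 +\frac{15\gamma}{\theta}\Dm+\frac\theta3\mathcal G
 \le1.13\,\Dp+0.15\,\Dm+\frac\theta3\mathcal G .
\]
The left side of the summed inequality contains
$\frac75\Dp+\frac13\Dm+\frac\theta2\mathcal G$, which absorbs them. Keeping only
$p=1$ among the positive final terms, we conclude that
\[
 |\delta_N|^2+|s_N|^2+\wn{[\delta]}^2+\wn{[s]}^2+\Dp+\mathcal G\le C\mathcal R .
\]
Then $\mathcal B+\wn{[w]}^2\le C\mathcal R$, by \eqref{gb} and \eqref{ids}. Since
$\Delta_k=s_k+w_k+b_k$,
\begin{equation}\label{almost}
 R_N^2+\sum_{k=m+1}^N|b_k|^2+\sum_{k=m+2}^N\|Z_k-Z_{k-1}\|^2\le C\mathcal R .
\end{equation}

Let $\bar R_N=\max_{m\le k\le N}R_k$. By \eqref{onestep}, for every integer
$I\ge1$ there is a constant $C_I$, depending only on $I$ and $\theta$, with
\[
 \mathcal R\le C_IR_m^2+\bar R_N^2\sum_{p>I}p^2\lambda^p .
\]
Choose $I$ so large that the right side of \eqref{almost} is at most
$CR_m^2+\frac12\bar R_N^2$. Apply \eqref{almost} at every final time between
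$m+2$ and $N$, and \eqref{onestep} at time $m+1$. This gives
$\bar R_N^2\le CR_m^2$. The lemma follows from \eqref{almost} as $N\to\infty$.
\end{proof}

\subsection{Dyadic time scales}
If $d_0=0$, the sequence is constant. Assume $d_0>0$ and define
\[
 S_N=d_0+\sum_{k=1}^N|b_k|,\qquad r_j=2^{-j/2}S_{2^j},\qquad
 \eta_j=R_{2^j}/r_j\qquad(j\ge0).
\]
By \eqref{en3}, $d_N\le CS_N$. We do not yet know that $S_N$ is bounded.

\begin{lemma}\label{decay}
There is $\alpha=\alpha(\theta)\in(0,1/2]$ such that, for $0\le j\le l$,
\[
 \eta_j\le C,\qquad S_{2^{j+1}}\le(1+C\eta_j)S_{2^j},\qquad r_l\le C2^{-\alpha(l-j)}r_j .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{steplength} and \eqref{en3} give
$NR_N^2\le C\sum_{k=1}^NR_k^2\le CS_N^2$. This is the first claim. Let
$\chi_j^2=\sum_{2^j<k\le2^{j+1}}|b_k|^2$. By the Cauchy--Schwarz inequality and
Lemma~\ref{steplength},
\[
 S_{2^{j+1}}\le S_{2^j}+2^{j/2}\chi_j,\qquad \sum_{l\ge j}\chi_l^2\le C\eta_j^2r_j^2 .
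\]
The second claim follows. Also $r_{l+1}\le2^{-1/2}(r_l+\chi_l)$, so Young's
convolution inequality gives $\Sigma_j:=\sum_{l\ge j}r_l^2\le Cr_j^2$. Hence
$\Sigma_{j+1}=\Sigma_j-r_j^2\le(1-1/C)\Sigma_j$, which implies the third claim.
\end{proof}

\subsection{Counting the critical scales}\label{sec:count}
This is where the dimension enters the estimates.

\begin{lemma}\label{count}
There is $\eta_*=\eta_*(\theta,n)\in(0,1/2]$ such that
\[
 \#\{j:\eta_j\ge\eta\}\le C\log(1/\eta)\qquad\text{for }0<\eta\le\eta_* .
\]
\end{lemma}

\begin{proof}
Let $L$ be an integer with $\eta^22^{L/2}\ge1$, and suppose that more than
$(n+1)L$ indices satisfy $\eta_j\ge\eta$. Among them choose
$j_1<\dots<j_{n+1}$ with $j_1\ge L$ and $j_{i+1}-j_i\ge L$. Put
\[
 T_i=2^{j_i},\qquad \hat r_i=r_{j_i},\qquad \hat S_i=S_{T_i}=\sqrt{T_i}\,\hat r_i,\qquad
 p_i=\lceil\eta^2\sqrt{T_i}\,\rceil,
\]
and let $I_i$ be the set of integers in $(T_i/2,T_i]$. Note that
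$p_i\le2\eta^2\sqrt{T_i}\le T_i$. Since $r_{j-1}\le\sqrt2\,r_j$,
Lemmas~\ref{steplength} and~\ref{decay} give
\begin{gather}
 R_k\ge c\eta\hat r_i\quad(k\in I_i),\qquad R_k\le C\hat r_i\quad(k>T_i/2),\qquad
 d_k\le C\hat S_i\quad(k\le2T_i),\label{sizes}\\
 \sum_{T_i/2<k\le2T_i}\big(|b_k|+\|Z_k-Z_{k-1}\|\big)\le C\hat S_i .\label{l1}
\end{gather}

\emph{Step 1: two averages over $I_i$.} By \eqref{l1}, the function
\[
 f_i(k)=|b_k|+\sum_{t=1}^{p_i}\|Z_{k+t}-Z_{k+t-1}\|
\]
has mean at most $Cp_i\hat S_i/T_i\le C\eta^2\hat r_i$ on $I_i$.

Now let $l>i$ and $k'\in(T_l/2,2T_l]$. For $k\in I_i$, monotonicity of
$\mathcal A$, \eqref{Wk} and \eqref{sizes} give
\[
 \ip{W_k}{X_k-X_{k'}}\ge\ip{W_{k'}}{X_k-X_{k'}}\ge-C\hat r_l\hat S_l .
\]
In the other direction, sum \eqref{en1} over $I_i$ with $X=X_{k'}$. By
\eqref{three}, the Lipschitz continuity of $\nabla J$, \eqref{sizes} and
\eqref{l1},
\[
 \sum_{k\in I_i}\ip{W_k}{X_k-X_{k'}}
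 \le D_J(X_{k'},X_{T_i/2})-D_J(X_{k'},X_{T_i})+C\hat S_i\hat S_l\le C\hat S_i\hat S_l .
\]
These two bounds show that the mean of $|\ip{W_k}{X_k-X_{k'}}|$ on $I_i$ is at
most $C\hat S_l(\hat r_iT_i^{-1/2}+\hat r_l)$.

\emph{Step 2: one index on each scale.} We choose $k_i\in I_i$ in the order
$i=n+1,n,\dots,1$. At stage $i$, consider $f_i$ and the functions
$|\ip{W_k}{X_k-X_{k'}}|$ with $k'\in\{k_l,k_l+p_l\}$ and $l>i$. There are at most
$2n+1$ of them. Divide each by the bound on its mean, and let $k_i$ minimize the
sum. At $k_i$, each function is then at most $2n+1$ times that bound. Define the
chords
\[
 Y_i=\frac{X_{k_i+p_i}-X_{k_i}}{p_i}=\frac1{p_i}\sum_{t=1}^{p_i}Z_{k_i+t}.
\]
Our choice and \eqref{sizes} give
\begin{gather}
 |b_{k_i}|+\|Y_i-Z_{k_i}\|\le f_i(k_i)\le C\eta R_{k_i},\label{straight}\\
 |\ip{W_{k_i}}{Y_l}|\le C\eta^{-2}\hat r_l\big(\hat r_iT_i^{-1/2}+\hat r_l\big)\qquad(l>i).\label{orth}
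\end{gather}

\emph{Step 3: a rank argument.} Consider the $(n+1)\times(n+1)$ matrix
\[
 \mathsf M_{il}=\frac{\ip{W_{k_i}}{Y_l}}{R_{k_i}R_{k_l}} .
\]
Its rank is at most $n$, so $\det\mathsf M=0$. By \eqref{Wk} and
\eqref{straight}, all its entries are bounded by $C$, and
$-\mathsf M_{ii}\ge\theta/2-C\eta\ge\theta/4$ if $\eta_*$ is small. For $l>i$,
\eqref{orth}, \eqref{sizes} and Lemma~\ref{decay} give
\[
 |\mathsf M_{il}|\le C\eta^{-4}\big(T_i^{-1/2}+\hat r_l/\hat r_i\big)\le C\eta^{-4}2^{-\alpha L}.
\]
Every term in the expansion of the determinant, except the product of the
diagonal, contains an entry above the diagonal. Hence
$(\theta/4)^{n+1}\le C\eta^{-4}2^{-\alpha L}$. This fails for
$L=\lceil C'\log(1/\eta)\rceil$ with $C'=C'(\theta,n)$ large enough, and such an
$L$ also satisfies $\eta^22^{L/2}\ge1$. So at most $(n+1)L$ indices have
$\eta_j\ge\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
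By Lemmas~\ref{decay} and~\ref{count},
\[
 \sum_{j\ge0}\eta_j=\int_0^C\#\{j:\eta_j\ge\eta\}\,d\eta\le C .
\]
Therefore $\sup_NS_N\le S_1\prod_j(1+C\eta_j)\le CS_1$. Since
$|u_1-u^*|\le|q_0-q^*|\le Cd_0$, we have $|b_1|\le Cd_0$. Thus
\begin{equation}\label{summable}
 \sum_{k\ge1}|b_k|\le Cd_0 .
\end{equation}
With \eqref{en3}, this proves (i). Summing \eqref{en2} gives
\[
 \sum_{k=1}^N\gap_k(X)\le\|X_0-X\|^2+Cd_0\big(d_0+\|X_0-X\|\big),
\]
and (ii) follows by Jensen's inequality. For $2^j\le k<2^{j+1}$,
Lemma~\ref{steplength} gives
\[
 \res(X_k)\le\|W_k\|\le CR_{2^j}\le C\eta_j2^{-j/2}d_0 .
\]
Since $\sum_j\eta_j\le C$, this proves (iii).

Finally, the bounded sequence $X_k$ has a cluster point $\hat X$. Since
$W_k\to0$ and $\mathcal A$ has closed graph, $\hat X$ is a saddle point. Estimate
\eqref{en3} holds for every saddle point, so
\[
 \sup_{N\ge m}\|X_N-\hat X\|\le C\Big(\|X_m-\hat X\|+\sum_{k>m}|b_k|\Big).
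\]
By \eqref{summable}, the right side tends to zero along a subsequence. Hence
$X_k\to\hat X$.
\end{proof}

\section{Proof of the dimension-free results}\label{app:sym}
We keep $s_k,\delta_k,e_k,W_k$ and \eqref{incl}--\eqref{gaplow}, which do not use
\eqref{steps}. Put $\kappa=C_K^2$, $\K_*=\K(u^*)$,
$\mathcal T_k=I-\K_k\K_k^T$, $\mathcal T_*=I-\K_*\K_*^T$, and
\begin{gather*}
 \mu_k=\ip{W_k}{X_k-X^*},\qquad p=\nabla E(u_k)-\nabla E(u^*),\\
 a=\nabla_u\Psi(u_k,v^*)-\nabla_u\Psi(u^*,v^*),\qquad
 a'=\nabla_u\Psi(u_k,v_k)-\nabla_u\Psi(u^*,v_k).
\end{gather*}
Split $D_{v_k}(u^*,u_k)+D_{v^*}(u_k,u^*)=\mu^E+\mu^\Psi$ into the contributions
of $E$ and $\Psi$. By \eqref{gap}, \eqref{gaplow} and \eqref{coco},
\begin{equation}\label{mu}
 \mu_k\ge\mu^E+\mu^\Psi,\qquad |p|^2\le C_E\mu^E,\qquad |a|^2+|a'|^2\le2C_\Psi\mu^\Psi .
\end{equation}
We have $u_k-u^*=q_k-q^*+\K_k^T(v_k-v^*)+p+a$ and $e_k=s_k+\K_k^T\delta_k$.
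Inserting these in the definition of $\mu_k$ gives the identity
\begin{equation}\label{ident}
 \mu_k+\ip{s_k}{q_k-q^*}+\ip{\mathcal T_k\delta_k}{v_k-v^*}=-\ip{s_k}{p+a},
\end{equation}
a nonlinear form of the one underlying \cite{Yan}.

\begin{proof}[Proof of Theorem~\ref{sym}]
The symmetry assumption gives
$\mathcal T_*-\mathcal T_k=(\K_k-\K_*)(\K_k+\K_*)^T$. Moreover,
$(\K_k-\K_*)^T(v_k-v^*)=a'-a$. So replacing $\mathcal T_k$ by $\mathcal T_*$ in
\eqref{ident} costs at most $2\sqrt\kappa\,|\delta_k||a'-a|$, and
\[
 \tfrac12(V_k-V_{k-1})+\tfrac12|s_k|^2+\tfrac{1-\kappa}2|\delta_k|^2+\mu_k
 \le|s_k|(|p|+|a|)+2\sqrt\kappa\,|\delta_k||a'-a| .
\]
Let $\sqrt{C_E/2}<t<1$. By \eqref{mu} and Young's inequality, the right side is at
most
\[
 t\Big(\tfrac12|s_k|^2+\tfrac{1-\kappa}2|\delta_k|^2+\mu^E\Big)
 +C_\Psi\Big(\frac{2t}{2t^2-C_E}+\frac{8\kappa}{t(1-\kappa)}\Big)\mu^\Psi .
\]
By \eqref{steps2}, the coefficient of $\mu^\Psi$ is at most $t$ when $t$ is close
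to $1$. For such $t$,
\[
 V_k+(1-t)\big(|s_k|^2+(1-\kappa)|\delta_k|^2+2\mu_k\big)\le V_{k-1}.
\]
We have $0\le\gap_k(X^*)\le\mu_k$ and $\|W_k\|\le2|s_k|+|\delta_k|$, so summation
and Jensen's inequality prove the rates. The iterates are bounded, since
$|u_{k+1}-u^*|\le|q_k-q^*|$, and $W_k\to0$. Hence some cluster point is a saddle
point. Take it as $X^*$. Then $V_k$ is nonincreasing and tends to zero along a
subsequence, so $X_k\to X^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{strong}]
After rescaling, the hypotheses are $\kappa\le1$, $C_E/2+C_\Psi<1$ and
$\kappa<2\beta$. Strong convexity adds $\beta|v_k-v^*|^2$ to the lower bound for
$\mu_k$ in \eqref{mu}. Let
\[
 \widetilde V_k=|q_k-q^*|^2+\ip{\mathcal T_{k+1}(v_k-v^*)}{v_k-v^*}.
\]
We have $\mathcal T_k\succeq0$ and
$\mathcal T_k\succeq\mathcal T_{k+1}-\kappa I$. So \eqref{ident}, \eqref{mu} and
Young's inequality give
\[
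 \widetilde V_k+\big(1-\tfrac12C_E-C_\Psi\big)|s_k|^2+(2\beta-\kappa)|v_k-v^*|^2\le\widetilde V_{k-1}.
\]
Thus $v_k\to v^*$, $s_k\to0$, $W_k\to0$, and $q_k$ is bounded. The cluster point
argument of the previous proof completes this one.
\end{proof}

\section{Proof of divergence}\label{app:ex}
We verify the claims of Example~\ref{example}. Here $C$ denotes an absolute
constant. We use repeatedly that $\sum_jj^2\omega_j\to0$ as $\omega_1\to0$, and
that $1/j\le\alpha_j\le1$.

\subsection{The assumptions}
The Hessian of $\Psi(\cdot,v)$ is the quadratic form
\[
 \sum_j\omega_j^2x_j^2+2\varepsilon w\sum_j\omega_jx_j\frac{y_j}{\alpha_j}+64\varepsilon^2w^2 .
\]
For $v\in\dom F$, it lies between $0$ and $(\omega_1^2+64\varepsilon^2)|u|^2$, by
the Cauchy--Schwarz inequality. For $u\in\dom G$,
\[
 \K(u)(x',w')=\big((\omega_jx_j'+\varepsilon\omega_jx_jw'/\alpha_j)_j,\ \varepsilon w'\big),
\]
so the norm of $\K(u)$ is at most
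$\omega_1+4\varepsilon(\sum_j\omega_j^2)^{1/2}+\varepsilon$. For small $\omega_1$
these two bounds are at most $65\varepsilon^2|u|^2$ and $2\varepsilon$. Thus
Assumptions~\ref{a1}--\ref{a3} hold.

\subsection{The trajectory}
Write $U_{j,k}=(\xi_{j,k},\zeta_{j,k})=(x_{j,k},y_{j,k})/\alpha_j$ and
$\varrho_j=1-\omega_j^2$. Then $U_{j,0}=(1,0)$ and $w_k=0$. If the constraints on
$x$ and $y$ are omitted, \eqref{pdfb} becomes
\begin{equation}\label{rec}
 U_{j,k+1}=L_jU_{j,k}+\Big(0,\ \frac{\varepsilon\omega_j}{\alpha_j}\xi_{j,k+1}t_k\Big),
 \qquad z_{k+1}=z_k+\varepsilon t_k,
\end{equation}
where $-t_k$ is the $w$ component of $b_{k+1}$ and
\[
 L_j=\begin{pmatrix}\varrho_j&-\omega_j\\ \omega_j\varrho_j^2&\varrho_j^2\end{pmatrix},\qquad
 t_k=\varepsilon\sum_j\alpha_j\omega_j^2\zeta_{j,k}(\zeta_{j,k}+\omega_j\xi_{j,k}).
\]
We show that the solution of \eqref{rec} satisfies the omitted constraints. It is
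then the PDFB trajectory.

Let $\cos\vartheta_j=1-\omega_j^2/2$ with $0<\vartheta_j<\pi/2$. The matrix $L_j$
has determinant $\varrho_j^2$ and trace $2\varrho_j\cos\vartheta_j$. Therefore
\[
 L_j^k=\varrho_j^k\bigg(\cos(k\vartheta_j)I+\frac{\sin(k\vartheta_j)}{\sin\vartheta_j}
 \begin{pmatrix}\omega_j^2/2&-\omega_j/\varrho_j\\ \omega_j\varrho_j&-\omega_j^2/2\end{pmatrix}\bigg),
\]
and this matrix has norm at most $3\varrho_j^k$ for small $\omega_1$. The second
component of $U^0_{j,k}:=L_j^kU_{j,0}$ is
\begin{equation}\label{zeta0}
 \zeta^0_{j,k}=\omega_j\varrho_j^{k+1}\frac{\sin(k\vartheta_j)}{\sin\vartheta_j},
 \qquad\text{so that}\qquad|\zeta^0_{j,k}|\le k\omega_j .
\end{equation}

We claim that, for all $j$ and $k$,
\begin{equation}\label{boot}
 |U_{j,k}|\le4e^{-k\omega_j^2/2},\qquad |U_{j,k}-U^0_{j,k}|\le Cj^2\omega_je^{-k\omega_j^2/2}.
\end{equation}
Suppose that the first bound holds at all times $i<k$. Since
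$\varepsilon\le1/64$, we get $|t_i|\le\frac12\sum_l\omega_l^2e^{-i\omega_l^2}$.
Separating $l\le j$ from $l>j$ gives $\sum_{i<k}|t_i|\le j+k\omega_j^2$. Since
$|\xi_{j,i+1}|\le|U_{j,i}|$, variation of constants in \eqref{rec} shows that
$\epsilon_k:=\varrho_j^{-k}|U_{j,k}-U^0_{j,k}|$ satisfies
\[
 \epsilon_k\le\sum_{i<k}j\omega_j|t_i|(3+\epsilon_i).
\]
The same inequality holds at all earlier times. The discrete Gronwall inequality
yields
\[
 \epsilon_k\le3(e^\chi-1)\le3\chi e^\chi,\qquad \chi=j^2\omega_j(1+k\omega_j^2).
\]
With $j^2\omega_j\le1/4$ and $\varrho_j^k\le e^{-k\omega_j^2}$, this is the second
bound in \eqref{boot} at time $k$. For small $\omega_1$ it implies the first
bound, and \eqref{boot} follows by induction.

In particular $|\xi_{j,k}|\le4$. To check the dual constraint, fix $k$ and let
$j_0$ be the largest index with $k\omega_{j_0}\ge1$, or $0$ if there is none. For
$j<j_0$ we have $k\omega_j^2\ge\omega_j^2/\omega_{j+1}=1/\omega_j$. By
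\eqref{zeta0} and \eqref{boot}, for small $\omega_1$,
\[
 \sum_j|\zeta_{j,k}|\le\sum_{j<j_0}4e^{-1/(2\omega_j)}+4+\sum_{j>j_0}\big(k\omega_j+Cj^2\omega_j\big)
 \le1+4+3=8 .
\]
Hence $\sum_j\zeta_{j,k}^2\le64$, as required.

\subsection{The drift}
Summing geometric series in \eqref{zeta0} gives, uniformly in $j$ as
$\omega_1\to0$,
\[
 \omega_j^2\sum_{k\ge0}(\zeta^0_{j,k})^2
 =\frac{\omega_j^4\varrho_j^2}{2\sin^2\vartheta_j}
 \Big(\frac1{1-\varrho_j^2}-\operatorname{Re}\frac1{1-\varrho_j^2e^{2\mathrm i\vartheta_j}}\Big)
 \longrightarrow\frac14 .
\]
So, for small $\omega_1$ and every $j$, \eqref{boot} gives
\[
 \omega_j^2\sum_{k\ge0}\zeta_{j,k}^2\ge\frac15,\qquad
 \omega_j^3\sum_{k\ge0}|\xi_{j,k}\zeta_{j,k}|\le32\omega_j\le\frac1{30}.
\]
In $z_N=\varepsilon\sum_{k<N}t_k$, the terms with $\zeta_{j,k}^2$ are nonnegative,
and the other terms are absolutely summable over $j$ and $k$. This proves
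\eqref{drift}.

For $\alpha_j=1/j$, we obtain $z_N\to+\infty$, and the averages of $z_N$ tend to
$+\infty$ as well. For $\alpha_1=\dots=\alpha_m=1$, we have $n=2m+2$,
$d_0=\sqrt m$ and $\sup_kd_k\ge\varepsilon^2m/6$. These are the two assertions of
Theorem~\ref{sharp}. \qed

\end{document}
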